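# The Overhead of Strong Formulations in Robust 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a tight linear programming formulation of a 0–1 problem must grow when $n$ of its objective coefficients become uncertain. For a compact uncertainty set, let $M$ be the least number of affine functions whose minimum equals the worst-case cost on $\{0,1\}^n$. A disjunctive formulation uses $M$ copies of the nominal one. We prove that, for every uncertainty set, the best possible growth factor is $\Omega(M/n^4)$. This factor is asymptotic in the nominal size and is taken over all nominal problems, which may have any number of further 0–1 variables. The bound is unconditional and also holds for semidefinite formulations. An analogue holds for linear formulations with an additive gap. For the Bertsimas–Sim set with distinct positive deviations and integer budget $1\le r\le n$, the factor is exactly $\lceil (n-r)/2\rceil+1$. Finally, assuming the nonuniform exponential time hypothesis, we construct uncertainty sets with superpolynomial $M$ that nevertheless preserve polynomial-size formulations. Under that hypothesis, linear dependence on the nominal size is therefore essential to our characterization.

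**Key words.** Robust optimization – Polyhedra – Extended formulations – Disjunctive programming

## 1. Introduction

Uncertainty in the objective often makes an easy 0–1 problem hard [8, 17]. Budget uncertainty is the best known exception. Bertsimas and Sim [4] reduce the robust counterpart to $n+1$ nominal problems. Atamtürk [2] gives the polyhedral form of this reduction: $n+1$ copies of a tight nominal formulation, joined by a disjunction, form a tight formulation of the robust problem. Later work reduces the number of subproblems [19] and allows several budgets [13, 21]. In this paper we ask which uncertainty sets admit a theorem like Atamtürk's, and whether any other modeling technique can do substantially better than a disjunction.

### 1.1. Problem description

The nominal problem is $\min\{c'z: z\in\mathcal F\}$, where $\emptyset\ne\mathcal F\subseteq\{0,1\}^{n+p}$ and $z=(x,y)$. The costs of the $n$ variables $x$ are subject to a deviation from a nonempty compact set $\mathcal U\subseteq\mathbb R^n$. The costs of the $p$ variables $y$ are certain. The robust counterpart is

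$$\min\{c'z+f(x): z\in\mathcal F\},\qquad f(x)=\max_{u\in\mathcal U}u'x. \tag{1}$$

A formulation that solves (1) for every $c$ is a formulation of

$$\mathcal S(\mathcal F)=\operatorname{conv}\{(z,\xi): z\in\mathcal F,\ \xi\ge f(x)\}.$$

Here a *formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. Its *size* is the number of inequalities. We write $\operatorname{xc}(X)$ for the least size of a formulation of $\operatorname{conv}(X)$.

The *overhead* $\rho(\mathcal U)$ is the infimum of the numbers $\rho$ for which there is a constant $\rho_o$, which may depend on $\mathcal U$, such that

$$\operatorname{xc}(\mathcal S(\mathcal F))\le\rho\cdot\operatorname{xc}(\mathcal F)+\rho_o\qquad\text{for all }p\text{ and }\mathcal F. \tag{2}$$

Atamtürk's formulation shows that $\rho(\mathcal U)\le n+1$ for budget sets.

We also consider two variants. A semidefinite formulation has a linear matrix inequality in place of the inequalities, and its size is the order of the matrix. This gives $\operatorname{sxc}(X)$ and $\rho^{\rm sdp}(\mathcal U)$. A linear formulation has *gap* $\delta\ge0$ if it describes a polyhedron containing $\mathcal S(\mathcal F)$ over which the minimum of $c'z+\xi$ is within $\delta$ of (1) for every $c$. Using the least size of such a formulation on the left of (2) defines $\rho_\delta(\mathcal U)$.

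Finally, let $M_\delta(\mathcal U)$ be the least number of affine functions $\ell_k$ with

$$f(x)\le\min_k\ell_k(x)\le f(x)+\delta,\qquad x\in\{0,1\}^n, \tag{3}$$

and put $M(\mathcal U)=M_0(\mathcal U)$. Thus $M(\mathcal U)$ is the number of nominal problems in the shortest decomposition of the Bertsimas–Sim type.

### 1.2. Motivation and outline

Our main result is that $M(\mathcal U)$ determines the overhead up to a polynomial factor. There is an absolute constant $\gamma>0$ such that every $\mathcal U$ satisfies

$$\frac{\gamma}{n^4}\,M(\mathcal U)\ \le\ \rho(\mathcal U),\ \rho^{\rm sdp}(\mathcal U)\ \le\ M(\mathcal U).$$

So a family of uncertainty sets has polynomial overhead if and only if a disjunctive formulation already achieves it. For several standard sets we obtain the overhead exactly. The nominal problems used for the general bound can be exponentially large in $n$, or larger. For the Bertsimas–Sim set with small distinct integer deviations, polynomial size suffices.

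Earlier negative results are of different kinds. Hardness results concern particular nominal problems [8, 17]. Buchheim [7] proves exponential lower bounds, for general discrete, polytopal and ellipsoidal uncertainty, against algorithms that see the nominal problem only through an oracle. Conforti, Di Summa and Faenza [10] show that Balas' formulation for the union of two polytopes is essentially optimal in its number of additional variables. None of these bounds $\rho(\mathcal U)$ for a given $\mathcal U$. In particular, an oracle bound works by hiding solutions, whereas a formulation may be designed with full knowledge of $\mathcal F$.

We instead construct a nominal problem that contains many copies of one hard polytope. Any linear objective can profit from only a few copies, and this lets all of them share a small number of formulations. The robust objective exposes all copies at once, and then no sharing is possible. Sharing of this sort recalls mass production in circuit complexity [24]. For polytopes, related savings are obtained from distant groups of facets in [18] and from a dominant Minkowski summand in [5].

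Section 2 gives the upper bound and a certificate that $M_\delta$ is large. Section 3 turns the certificate into a nominal problem. Section 4 proves the lower bounds. In Section 5 we show, under a complexity hypothesis, that the characterization fails if (2) is replaced by a polynomial bound. Section 6 concludes.

### 1.3. Notation

We write $[1,N]=\{1,\dots,N\}$, $\lambda(H)=\sum_{k\in H}\lambda_k$, and $e_i$ for a unit vector. A 0–1 vector is identified with its support. For a nonempty polytope $Q$ and a variable $\lambda\ge0$, the constraint $v\in\lambda Q$ is written by multiplying the constant terms of a formulation of $Q$ by $\lambda$. This keeps the size, and forces $v=0$ when $\lambda=0$. Throughout, $\kappa=(n+1)^2$.

## 2. Decompositions of the worst-case cost

### 2.1. The disjunctive formulation

The upper bound is the construction of [2, 3], stated for a general set.

**Theorem 1.** *Problem (1) has a formulation with gap $\delta$ and size at most $M_\delta(\mathcal U)(\operatorname{xc}(\mathcal F)+1)+1$. Hence $\rho_\delta(\mathcal U)\le M_\delta(\mathcal U)$. Moreover, $\rho(\mathcal U)$ and $\rho^{\rm sdp}(\mathcal U)$ are at most $M(\mathcal U)$.*

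*Proof.* Let $\ell_k(x)=\alpha_k'x+\beta_k$ satisfy (3). With $z^k=(x^k,y^k)$, use

$$\lambda\ge0,\quad \mathbf 1'\lambda=1,\quad z^k\in\lambda_k\operatorname{conv}(\mathcal F),\quad z=\sum_kz^k,\quad \xi\ge\sum_k(\alpha_k'x^k+\beta_k\lambda_k)-\delta.$$

The projection contains $\mathcal S(\mathcal F)$ by the right inequality in (3), and has gap $\delta$ by the left one. For $\delta=0$ it equals $\mathcal S(\mathcal F)$. Semidefinite formulations of $\operatorname{conv}(\mathcal F)$ can be used in the same way. □

### 2.2. Cells

A set $C\subseteq\{0,1\}^n$ is a *$\delta$-cell* if some affine $\ell$ satisfies $\ell\ge f$ on $\{0,1\}^n$ and $\ell\le f+\delta$ on $C$. Every singleton is a 0-cell, and $M_\delta(\mathcal U)$ is the least number of $\delta$-cells covering $\{0,1\}^n$. A *packing* is a set with at most one point in each 0-cell. Let $\pi(\mathcal U)$ be the largest size of a packing.

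For each set $C$, the least $\delta\ge0$ for which $C$ is a $\delta$-cell is the attained optimum of a linear program. There are finitely many sets, so there is a $\delta_o>0$ such that

$$\text{every }\delta_o\text{-cell is a 0-cell.} \tag{4}$$

When there is no large packing, we use the following substitute.

**Lemma 1.** *For each $\delta\ge0$ there is a list $x^1,\dots,x^N\in\{0,1\}^n$, with repetitions allowed, such that $(n+1)M_\delta(\mathcal U)\le N\le\kappa2^n$ and every $\delta$-cell contains $x^k$ for at most $4\kappa$ indices $k$.*

*Proof.* Let $M^*\in[1,2^n]$ be the value of a minimum fractional cover by $\delta$-cells. The greedy bound [20] gives $M_\delta\le(1+n\ln2)M^*\le(n+1)M^*$. By duality, some probability distribution on $\{0,1\}^n$ gives mass at most $1/M^*$ to every $\delta$-cell.

Draw $N=\lceil\kappa M^*\rceil$ independent points from it. The number $X$ of draws in a fixed cell has mean at most $\kappa+1$. Hence $\mathbb E\,2^X\le e^{\kappa+1}$ and $\Pr(X>4\kappa)\le e^{\kappa+1}2^{-4\kappa}$.

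A maximal cell has the form $\{x:\ell(x)\le f(x)+\delta\}$. After lowering $\ell$ slightly, this set is determined by a region of an arrangement of $2^n$ hyperplanes in the coefficient space $\mathbb R^{n+1}$. So there are at most $(2^n+1)^{n+1}\le2^\kappa$ maximal cells. Since $e^{\kappa+1}2^{-3\kappa}<1$, a suitable list exists. □

## 3. A nominal problem with a shared formulation

### 3.1. Solutions that rarely compete

We first construct a set $\mathcal Z$ of ordinary solutions and $N$ special solutions $z^k$. Under one robust objective, all special solutions beat $\mathcal Z$. Under any linear objective, those that beat $\mathcal Z$, or come close to doing so, lie over a single cell.

**Lemma 2.** *Let $x^1,\dots,x^N\in\{0,1\}^n$ and $a,\theta>0$. There are an integer $p$, a nonempty set $\mathcal Z\subseteq\{0,1\}^{n+p}$, 0–1 points $z^k=(x^k,y^k)$ and an affine function $t(y)$ with the following properties.*

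1. *$f(x)+t(y)\ge a$ on $\mathcal Z$, and $f(x^k)+t(y^k)\le0$ for all $k$.*
2. *Given $c\in\mathbb R^{n+p}$, put $g_k=c'z^k-\min_{z\in\mathcal Z}c'z$ and $G=-\min_kg_k$. If $G>0$, then $\{x^k:g_k<\theta G\}$ is a $(1+\theta)^4a$-cell.*
3. *$\operatorname{xc}(\mathcal Z)\le2^n(2p+1)$, and $p$ is bounded by a fixed polynomial in $N$, $\theta$, $1/\theta$ and $(\max f-\min f)/a$.*

*Proof.* Define

$$\eta=\frac a{\lceil1/\theta\rceil},\qquad D=\lceil1/\theta\rceil+1,\qquad r(x)=\left\lceil\frac{\max f-f(x)}\eta\right\rceil,$$

$$R=D+\max_xr(x),\qquad L=\left\lceil\frac{(1+\theta)^2}\theta\right\rceil,\qquad T=2LR,\qquad p=N(T+R).$$

Note that $\eta\le\theta a$ and $\eta D=a+\eta$. Let

$$\mathcal Z=\{(x,y)\in\{0,1\}^{n+p}:\mathbf 1'y=T+D+r(x)\}.$$

Choose $y^1,\dots,y^N$ with disjoint supports and $\mathbf 1'y^k=T+r(x^k)$. Put $t(y)=\eta(\mathbf 1'y-T-1)-\max f$.

Property 1 follows from $0\le f(x)+\eta r(x)-\max f<\eta$. For fixed $x$, the convex hull of the corresponding part of $\mathcal Z$ is described by equations and $\mathbf 0\le y\le\mathbf 1$. A disjunction over $x$ gives property 3.

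For property 2, write $c=(c^x,c^y)$. Let $Y$ index the $T$ smallest entries of $c^y$, and let $\tau$ be the largest of these entries. For $j\notin Y$ call $c^y_j-\tau\ge0$ the *excess* of $j$. Let $E$ be the sum of the $R$ smallest excesses, and let $E_k$ be the total excess of $y^k\setminus Y$. Put

$$B(x)=(c^x)'x+c^y(Y)+\tau(D+r(x))+E-\min_{z\in\mathcal Z}c'z,\qquad \Gamma=\tau D+E.$$

Adding the next $D+r(x)\le R$ cheapest coordinates to $Y$ gives a point of $\mathcal Z$. Therefore $B(x)\ge0$ for all $x$. Since $c_j^y\le\tau$ on $Y$, we also have $(c^y)'y^k\ge c^y(Y)+\tau r(x^k)+E_k$, that is,

$$g_k\ge B(x^k)+E_k-\Gamma.$$

Thus $0<G\le\Gamma$, and every $k$ in $K=\{k:g_k<\theta G\}$ satisfies

$$B(x^k)+E_k<(1+\theta)\Gamma. \tag{5}$$

If $|K|=1$, there is nothing to prove. Otherwise, as the supports are disjoint, some $k\in K$ has $|y^k\cap Y|\le T/2$. Then $|y^k\setminus Y|\ge LR$, so $E_k\ge LE$. By (5), $E<\theta\Gamma/(1+\theta)$, and hence $\tau D>\Gamma/(1+\theta)>0$. Using (5) again,

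$$B(x^k)<(1+\theta)^2\tau D,\qquad k\in K.$$

Now $\eta B(x)/\tau$ is the sum of $\eta r(x)$ and an affine function. So there is an affine $\ell$ with

$$\eta B(x)/\tau\le\ell(x)-f(x)\le\eta B(x)/\tau+\eta\qquad\text{for all }x.$$

It follows that $\ell\ge f$. At $x^k$ with $k\in K$ we get $\ell-f\le(1+\theta)^2\eta D+\eta\le(1+\theta)^4a$. □

### 3.2. Isolating families

A family $\mathcal H$ of subsets of $[1,N]$ *isolates* $K\subseteq[1,N]$ *with ratio* $\zeta$ if, for every $\lambda\in\mathbb R_+^N$, there are sets $H_k\in\mathcal H$, $k\in K$, with

$$H_k\cap K=\{k\},\qquad\sum_{k\in K}\lambda(H_k\setminus\{k\})\le\zeta\,\lambda([1,N]\setminus K). \tag{6}$$

The family consisting of $[1,N]$ alone isolates every singleton with ratio 1. For larger sets we use superimposed codes, as in Kautz and Singleton [16].

**Lemma 3.** *For $N\ge2$, $s\ge1$ and $0<\zeta\le1$, some family of $O((s/\zeta)^2\log N)$ sets isolates every $K$ with $|K|\le s$ with ratio $\zeta$.*

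*Proof.* Let $b=\lceil2s/\zeta\rceil$ and $h=\lceil\log_2N\rceil$. Consider words of length $bh$ over $6b$ letters. The fraction that agree with a given word in at least $h$ positions is at most $\binom{bh}h(6b)^{-h}\le(e/6)^h<1/N$. So we can greedily choose $N$ words, any two of which agree in fewer than $h$ positions.

For each position and letter, form the set of indices whose word has that letter there. This gives $6b^2h$ sets. Each index lies in $bh$ of them, and two indices lie together in at most $h$.

For $k\in K$, at least $bh-sh\ge bh/2$ of the sets containing $k$ avoid $K\setminus\{k\}$. The average of $\lambda(H\setminus\{k\})$ over these sets is at most $(2/b)\lambda([1,N]\setminus K)$. Choose $H_k$ at or below the average and sum over $k\in K$. □

### 3.3. The formulation

Partition $[1,d]$ into $m$ blocks. Let $\Delta$ be the set of 0–1 vectors with exactly one 1 in each block, and let $\emptyset\ne\mathcal P\subseteq\Delta$. We introduce $N$ copies $w=(w^1,\dots,w^N)$ of these coordinates and put

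$$\mathcal W=\Big\{w\in\{0,1\}^{Nd}:\sum_kw^k\in\Delta\Big\}.$$

The convex hulls of $\Delta$ and $\mathcal W$ are products of simplices. Write $e_k\otimes v$ for the vector with $v$ in copy $k$ and zeros elsewhere. With the objects of Lemma 2, our nominal problem is

$$\mathcal F=(\mathcal Z\times\mathcal W)\ \cup\ \{(z^k,e_k\otimes v):k\in[1,N],\ v\in\mathcal P\}. \tag{7}$$

Only the costs of $x$ are uncertain. Although $\mathcal F$ contains $N$ copies of $\mathcal P$, its formulation needs only one copy for each member of an isolating family.

**Theorem 2.** *Suppose that $\mathcal H$ isolates, with ratio $\theta/m$, every $K$ for which $\{x^k:k\in K\}$ is a $(1+\theta)^4a$-cell. Then*

$$\operatorname{xc}(\mathcal F)\le|\mathcal H|\operatorname{xc}(\mathcal P)+\operatorname{xc}(\mathcal Z)+N(2d+1)+1.$$

*The same holds with $\operatorname{sxc}(\mathcal F)$ and $\operatorname{sxc}(\mathcal P)$ in place of $\operatorname{xc}(\mathcal F)$ and $\operatorname{xc}(\mathcal P)$.*

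*Proof.* Consider the system

$$
\begin{aligned}
&\lambda_0+\lambda_1+\dots+\lambda_N=1, &&\lambda_0,\dots,\lambda_N\ge0,\\
&z=\bar z+\textstyle\sum_{k=1}^N\lambda_kz^k, &&\bar z\in\lambda_0\operatorname{conv}(\mathcal Z),\\
&w=\bar w+(\omega^1,\dots,\omega^N), &&\bar w\in\lambda_0\operatorname{conv}(\mathcal W),\\
&\omega^k\in\lambda_k\operatorname{conv}(\Delta), &&k\in[1,N],\\
&\textstyle\sum_{k\in H}\omega^k\in\lambda(H)\operatorname{conv}(\mathcal P), &&H\in\mathcal H.
\end{aligned}
\tag{8}
$$

It has the stated size, and its projection contains $\mathcal F$. It suffices to show that no objective $c'z+\sum_k(c^k)'w^k$ has a smaller minimum over (8) than over $\mathcal F$.

In (8), each block of $w$, summed over all copies, totals 1. We may therefore shift the coefficients so that the smallest one in each block, over all copies, is zero. We also subtract the constant $\min_{z\in\mathcal Z}c'z$. With $g_k$ and $G$ as in Lemma 2 and $\gamma_k=\min_{v\in\mathcal P}(c^k)'v\ge0$, the minimum over $\mathcal F$ becomes

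$$\varphi=\min\{0,\ \min_k(g_k+\gamma_k)\}.$$

The value at any solution of (8) is at least

$$\sum_{k=1}^N\big(\lambda_kg_k+(c^k)'\omega^k\big). \tag{9}$$

If $G\le0$, then (9) is nonnegative and we are done. Otherwise let $K=\{k:g_k<\theta G\}$. By Lemma 2 and the hypothesis, there are sets $H_k$ satisfying (6) with $\zeta=\theta/m$.

Fix $k\in K$ and put $\beta_k=\min\{\gamma_k,G\}$. Then $g_k+\beta_k\ge\varphi$, because $g_k+G\ge0$. Obtain $\bar c^k$ from $c^k$ by lowering all entries above $\beta_k$ to $\beta_k$.

Every $v\in\mathcal P$ has $(\bar c^k)'v\ge\beta_k$, since it either uses a lowered entry or keeps its cost. Also $(\bar c^k)'\omega^l\le mG\lambda_l$ for all $l$. The constraint for $H_k$ now yields

$$(c^k)'\omega^k\ge(\bar c^k)'\omega^k\ge\beta_k\lambda_k-mG\,\lambda(H_k\setminus\{k\}).$$

By (6), the terms of (9) with $k\in K$ sum to at least $\varphi\lambda(K)-\theta G\,\lambda([1,N]\setminus K)$. The remaining terms sum to at least $\theta G\,\lambda([1,N]\setminus K)$. Hence (9) is at least $\varphi\lambda(K)\ge\varphi$. □

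## 4. Lower bounds

For the set (7), put $\epsilon_k=-f(x^k)-t(y^k)\ge0$ and define the affine function

$$\Phi(z,w,\xi)=\xi+t(y)+\frac1m\sum_k\epsilon_k\mathbf 1'w^k.$$

If $(z,w)\in\mathcal F$ and $\xi\ge f(x)$, then Lemma 2 gives

$$\Phi\ge a\quad\text{when }z\in\mathcal Z,\qquad\qquad\Phi=\xi-f(x^k)\quad\text{when }z=z^k. \tag{10}$$

### 4.1. Tight formulations

We use three known facts.

- For a polytope of positive dimension, $\operatorname{xc}$ and $\operatorname{sxc}$ equal the nonnegative rank and the positive semidefinite rank of its slack matrix, respectively ([25] and [11, Theorem 3.3]).
- Both ranks are additive over the blocks of a block-diagonal matrix. For the first, each nonnegative rank-one term is supported in a single block. For the second, see [11, Theorem 2.10].
- There are sets $X_m\subseteq\{0,1\}^m$ with $\operatorname{xc}(X_m)\ge\operatorname{sxc}(X_m)=2^{\Omega(m)}$ [6].

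**Theorem 3.** *There is an absolute constant $\gamma>0$ such that every nonempty compact $\mathcal U\subseteq\mathbb R^n$ satisfies*

$$\max\Big\{\pi(\mathcal U),\ \frac\gamma{n^4}M(\mathcal U)\Big\}\le\rho(\mathcal U)\le M(\mathcal U).$$

*The same inequalities hold for $\rho^{\rm sdp}(\mathcal U)$.*

*Proof.* Take any list $x^1,\dots,x^N$ and any family $\mathcal H$ that isolates, with ratio 1, all index sets whose points form a 0-cell. We claim that $\rho(\mathcal U)\ge N/|\mathcal H|$.

Let $\mathcal P=\{(v,\mathbf 1-v):v\in X_m\}$, which has $m$ blocks of size two. Build $\mathcal F$ by (7) with $\theta=m$ and $a=\delta_o/(1+m)^4$. By (4), Theorem 2 applies. Together with property 3 of Lemma 2 it gives

$$\operatorname{xc}(\mathcal F)\le|\mathcal H|\operatorname{xc}(\mathcal P)+\operatorname{poly}(m),$$

where the polynomial depends on $\mathcal U$ and $N$.

By (10), the equation $\Phi=0$ defines a face of $\mathcal S(\mathcal F)$. Its projection onto $w$ is

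$$\operatorname{conv}\{e_k\otimes v:k\in[1,N],\,v\in\mathcal P\}=\{w:\mathbf 1'w=m,\ w^k\in\operatorname{cone}(\mathcal P)\text{ for all }k\}.$$

The slack matrix of this polytope is block diagonal, with $N$ copies of the slack matrix of $\operatorname{conv}(\mathcal P)$. Therefore

$$\operatorname{xc}(\mathcal S(\mathcal F))\ge N\operatorname{xc}(\mathcal P).$$

Since $\operatorname{xc}(\mathcal P)$ grows exponentially, letting $m\to\infty$ in (2) proves the claim. The same argument works for $\operatorname{sxc}$.

A maximum packing and $\mathcal H=\{[1,N]\}$ give the bound $\pi(\mathcal U)$. Lemmas 1 and 3, with $s=4\kappa$ and $\zeta=1$, give $N\ge(n+1)M(\mathcal U)$ and $|\mathcal H|=O(n^5)$. This proves the other lower bound. The upper bound is Theorem 1. □

### 4.2. Exact values

Theorem 3 determines the overhead whenever $\pi(\mathcal U)=M(\mathcal U)$. To find packings, observe that $x$ and $\tilde x$ lie in no common 0-cell if there are 0–1 vectors $v,\tilde v$ with

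$$v+\tilde v=x+\tilde x\quad\text{and}\quad f(v)+f(\tilde v)>f(x)+f(\tilde x). \tag{11}$$

**Theorem 4.** *In each of the following cases $\rho(\mathcal U)=\rho^{\rm sdp}(\mathcal U)=M(\mathcal U)$, with the stated value.*

1. *For the Bertsimas–Sim set $\{u:\mathbf 0\le u\le d,\ \sum_iu_i/d_i\le r\}$ with $d_1>\dots>d_n>0$ and integer $1\le r\le n$, the value is $\lceil(n-r)/2\rceil+1$.*
2. *For a Cartesian product of such sets, it is the product of their values.*
3. *For the ellipsoid $\{u:\sum_iu_i^2/d_i\le1\}$ with $n$ even and $d_{2i-1}=d_{2i}=2^{i-1}$, it is $2^{n/2}$.*

*Proof.* 1. Put $d_{n+1}=0$ and $S_k(x)=x_1+\dots+x_k$. Then

$$f(x)=\sum_{k=1}^n(d_k-d_{k+1})\min\{r,S_k(x)\}.$$

The upper bound is the count of Lee and Kwon [19]. The affine function $rd_j+\sum_{k<j}(d_k-d_{k+1})S_k$ is at least $f$. It equals $f$ when $S_{j-1}\le r$ and either $S_j\ge r$ or $j=n+1$. Use the indices $r+1,r+3,\dots$ up to $n$, followed by $n+1$. Given $x$, take the first listed $j\le n$ with $S_j\ge r$, or $j=n+1$ if there is none. Consecutive listed indices differ by at most two, so $S_{j-1}\le r$.

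For $0\le j\le\lceil(n-r)/2\rceil$, let $x^j$ have zeros in its first $2j$ positions and ones elsewhere. For $j<l$, put $v=x^j-e_{2j+1}$ and $\tilde v=x^l+e_{2j+1}$. For each $k$, the numbers $S_k(v)$ and $S_k(\tilde v)$ lie between $S_k(x^l)$ and $S_k(x^j)$ and have the same sum. By concavity, the sum of the two terms $\min\{r,S_k\}$ does not decrease. It increases for $k=2j+r+1\le n$, where $S_k(x^j)=r+1$ and $S_k(x^l)\le r-1$. By (11), the points $x^j$ form a packing.

2\. Here $f$ is a sum of functions of disjoint sets of variables. Products of 0-cells are 0-cells. Conversely, if $\ell\ge f$ is tight at a point, then every summand of $\ell-f$ is minimized there, so projections of 0-cells are 0-cells. Thus products of covers are covers and products of packings are packings.

3\. Here $f(x)=\sqrt{d'x}$, and $d'x$ is an integer between $0$ and $2^{n/2+1}-2$. The secants of the square root over $[2j,2j+1]$, for $0\le j<2^{n/2}$, give the upper bound. The $2^{n/2}$ points with $x_{2i-1}=x_{2i}$ for all $i$ have distinct values $d'x$. Exchanging the even coordinates of two of them averages these values, so (11) holds by strict concavity. □

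*Remark.* In case 1, suppose that the $d_i$ are integers bounded by a polynomial in $n$. Then the hard nominal problems can be taken of polynomial size. In Lemma 2, restrict the $x$-part of $\mathcal Z$ to the $O(n^2)$ points $x^j,v,\tilde v$ used above. The proof then gives $\ell\ge f$ on these points. The margin in (11) is at least 1, so the choice $(1+\theta)^4a=1/3$ still forces $|K|=1$. Now $p$ and $\operatorname{xc}(\mathcal Z)$ are polynomial in $n$ and $m$. Taking $m$ to be a large multiple of $\log n$ gives $\operatorname{xc}(\mathcal F)=n^{O(1)}$ and $\operatorname{xc}(\mathcal S(\mathcal F))\ge(1-o(1))M(\mathcal U)\operatorname{xc}(\mathcal F)$.

### 4.3. Formulations with a gap

A formulation with a gap need not contain the face used above. We therefore take for $\mathcal P$ a set of triangles, whose hardness survives approximation. The entropy argument in the next lemma is in the spirit of Chan, Lee, Raghavendra and Steurer [9].

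For a triangle $\tau$ and a coloring $\sigma$ of the vertices by $\pm1$, let $\mu(\tau,\sigma)\in\{1,3\}$ be the number of monochromatic edges of $\tau$.

**Lemma 4.** *Let $\mathcal T$ be a set of triangles of a tripartite graph, and let $0<\beta\le1$. If $\mu(\tau,\sigma)-\beta=\sum_{i=1}^su_i(\tau)v_i(\sigma)$ for all $\tau\in\mathcal T$ and all $\sigma$, with $u_i,v_i\ge0$, then $s\ge10^{-6}\beta^7|\mathcal T|$.*

*Proof.* Expectations are over a uniform $\sigma$. Discard zero terms and scale so that $\mathbb E\,v_i=1$. Let $P_i(\tau)$ be the probability that $\tau$ is monochromatic under the density $v_i$. Averaging the factorization gives

$$\sum_iu_i(\tau)=\frac32-\beta,\qquad\sum_iu_i(\tau)P_i(\tau)=\frac{3-\beta}4.$$

Hence $\sum_iu_i(\tau)(P_i(\tau)-\frac12)=\beta/4$. Let $\mathcal T_i=\{\tau:P_i(\tau)\ge\frac12+\frac\beta{12}\}$. The indices with $\tau\notin\mathcal T_i$ contribute at most $\beta/8$ to the last sum, so

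$$\sum_{i:\,\tau\in\mathcal T_i}u_i(\tau)\ge\frac\beta4. \tag{12}$$

Fix $i$ and let $V=\max_\sigma v_i(\sigma)\ge1$. Then $u_i\le3/V$. If $\mathcal T_i$ spans $\nu$ vertices, then $|\mathcal T_i|\le(\nu/3)^3$, and the union of its triangles has a spanning forest with $h\ge2\nu/3$ edges.

Let $X$ be the sum of $\sigma_j\sigma_l$ over the forest edges $jl$. Under the uniform distribution these are $h$ independent signs. Under $v_i$ each has mean at least $\beta/6$. Jensen's inequality gives

$$e^{h\beta^2/36}\le\mathbb E\big[v_i\,e^{\beta X/6}\big]\le V(\cosh(\beta/6))^h\le Ve^{h\beta^2/72}.$$

Thus $\nu/3\le36\beta^{-2}\ln V$, and

$$\sum_{\tau\in\mathcal T_i}u_i(\tau)\le3\cdot36^3\,\beta^{-6}\,\frac{(\ln V)^3}V\le2\cdot10^5\,\beta^{-6}.$$

Summing this over $i$ and comparing with the sum of (12) over $\tau$ proves the lemma. □

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for every nonempty compact $\mathcal U\subseteq\mathbb R^n$, every $\delta>0$ and every $0<\varepsilon\le1$,*

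$$\frac{\gamma\,\varepsilon^9}{n^4}\,M_{(1+\varepsilon)\delta}(\mathcal U)\le\rho_\delta(\mathcal U)\le M_\delta(\mathcal U).$$

*Proof.* Put $\theta=\varepsilon/10$ and $a=(1+\theta)\delta$, so that $(1+\theta)^4a\le(1+\varepsilon)\delta$. Take the list of Lemma 1 for the tolerance $(1+\varepsilon)\delta$. Lemma 3, with $s=4\kappa$ and $\zeta=\theta/3$, gives a family with $|\mathcal H|=O(n^5/\varepsilon^2)$.

Let $\mathcal P$ consist of the edge incidence vectors of the $q^3$ triangles of $K_{q,q,q}$. Here $m=3$, $d=3q^2$ and $\operatorname{xc}(\mathcal P)\le q^3$. By Theorem 2, as $q\to\infty$ with all else fixed,

$$\operatorname{xc}(\mathcal F)\le|\mathcal H|q^3+O(q^2).$$

The coordinates of $w$ are the edges of $N$ disjoint copies of $K_{q,q,q}$. For a coloring $\sigma$ of this graph, let $w(\sigma)$ be the sum of $w$ over the monochromatic edges. By (10) and $\mu\ge1$, the inequality $\Phi+a\,w(\sigma)\ge a$ is valid for $\mathcal S(\mathcal F)$. So every formulation with gap $\delta$ satisfies

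$$\Phi+a\,w(\sigma)-a+\delta\ge0. \tag{13}$$

Let the formulation have size $s$. By linear programming duality, the left side of (13) is a nonnegative combination of its $s$ slacks and the constant 1.

For each triangle $\tau$, say in copy $k$, fix a solution of the formulation that projects to $(z^k,\tau,f(x^k))$. There the left side of (13) equals $a(\mu(\tau,\sigma)-\beta)$, where $\beta=1-\delta/a\ge\varepsilon/11$. Lemma 4 gives $s+1\ge10^{-6}\beta^7Nq^3$.

Letting $q\to\infty$, we obtain $\rho_\delta(\mathcal U)\ge10^{-6}\beta^7N/|\mathcal H|$, which is the lower bound. The upper bound is Theorem 1. □

For tight formulations, Theorems 1 and 3 give the following converse of Atamtürk's result.

**Theorem 6.** *For a sequence of nonempty compact sets $\mathcal U_n\subseteq\mathbb R^n$, the following are equivalent. In 2–4, the bound is required for all $n$, $p$ and $\mathcal F$.*

1. *$M(\mathcal U_n)$ is bounded by a polynomial in $n$.*
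2. *$\operatorname{xc}(\mathcal S(\mathcal F))\le q(n)(\operatorname{xc}(\mathcal F)+1)$ for some polynomial $q$.*
3. *$\operatorname{xc}(\mathcal S(\mathcal F))\le q(n)\operatorname{xc}(\mathcal F)+g(n)$ for some polynomial $q$ and some function $g$.*
4. *$\operatorname{sxc}(\mathcal S(\mathcal F))\le q(n)\operatorname{sxc}(\mathcal F)+g(n)$ for some polynomial $q$ and some function $g$.*

## 5. Polynomial dependence on the nominal size

One might expect Theorem 6 to remain true if the bound is allowed to be polynomial in $\operatorname{xc}(\mathcal F)$. We show that this is false under the following nonuniform version of the exponential time hypothesis [15].

**(ETH)** There is a $\gamma>0$ such that, for all large $m$, no Boolean circuit of size $2^{\gamma m}$ decides satisfiability of 3-CNF formulas in $m$ variables.

**Theorem 7.** *For infinitely many $n$ there are rational polytopes $\mathcal U_n\subseteq\mathbb R^n$ with $M(\mathcal U_n)=2^{\Omega(n^{1/3})}$ and the following property. If (ETH) holds, then $\operatorname{xc}(\mathcal S(\mathcal F))$ is bounded by one fixed polynomial in $n$ and $\operatorname{xc}(\mathcal F)$, for all $p$ and $\mathcal F$.*

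A short list of vertices can be removed from a 0–1 polytope cheaply [1]. We remove a long list, and use (ETH) to show that each valid inequality cuts off only a small part of it.

*Proof. The uncertainty set.* For large even $\nu$, take a binary linear code $\mathcal G$ of length $\nu$ and dimension $\nu/2$ whose distance and dual distance are both at least $\nu/10$. A random code has these properties, since the binary entropy of $1/10$ is below $1/2$.

For $v\in\{0,1\}^\nu$, let $\chi(v)\in\{0,1\}^n$ list the values of all conjunctions of one, two or three literals on distinct variables. Then $n=\Theta(\nu^3)$, and all vectors $\chi(v)$ have the same number $h$ of ones. Put $\mathcal C=\chi(\mathcal G)$.

Let $\mathcal U_n$ be the convex hull of the unit vectors and, for each $x\in\mathcal C$, the vector equal to $1/(h-1)$ on the support of $x$ and $-1$ elsewhere. Then $f(\mathbf 0)=0$, $f=h/(h-1)$ on $\mathcal C$, and $f=1$ at all other 0–1 points.

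*The bound on $M$.* Let $\ell\ge f$ be affine and tight at some $\chi(v)$ with $v\notin\mathcal G$. If $\ell(\mathbf 0)<1$, then $\ell(e_i)\ge1$ makes all slopes positive, and $\ell(\chi(v))>1$, a contradiction. So $\ell\ge1$ on the cube, and $\{\ell=1\}$ is a face disjoint from $\mathcal C$. Its preimage under $\chi$ is the solution set of a 3-CNF formula that no codeword satisfies. Let $\alpha>0$ be the density of this set.

For $k=3,2,1$ in turn, take a maximal family of variable-disjoint clauses of the current formula, whose clauses have at most $k$ literals. The family has at most $2^k\ln(1/\alpha)$ members. Fix their variables so that the density of solutions does not decrease. The remaining clauses then have at most $k-1$ literals.

In the end, at most $34\ln(1/\alpha)$ variables are fixed and all completions are solutions. By the dual distance, any assignment to fewer than $\nu/10$ variables extends to a codeword. Hence $\alpha\le e^{-\nu/340}$. At least half of all words lie outside $\mathcal G$, so $M(\mathcal U_n)\ge e^{\nu/340}/2$.

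*Reduction.* Let $s=\operatorname{xc}(\mathcal F)$. Since $\dim\operatorname{conv}(\mathcal F)\le s$, we may drop affinely redundant $y$-coordinates and assume $p\le s$. From now on, "polynomial" means polynomial in $n+s$.

Let $\mathcal F^o=\{z\in\mathcal F:x\notin\mathcal C\}$. Then $\mathcal S(\mathcal F)$ is the sum of a vertical ray and the convex hull of

$$\{z\in\mathcal F:x=\mathbf 0\}\times\{0\},\qquad\mathcal F^o\times\{1\},\qquad\mathcal F\times\{h/(h-1)\}.$$

It suffices to bound $\operatorname{xc}(\mathcal F^o)$ when $\mathcal F^o\ne\emptyset$. For an inequality $c'z\ge c_o$ valid for $\mathcal F^o$, call a codeword $v$ a *violator* if some $(\chi(v),y)\in\mathcal F$ violates it.

We use the following consequence of the distance of $\mathcal G$ and a union bound over pairs. For $K\ge2$, any set of at most $K$ codewords has distinct restrictions to $\lceil20\ln K\rceil$ independent random coordinates with probability at least $1/2$.

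*Claim.* There is a polynomial bound $K_o\ge2$ on the number of violators of any valid inequality.

Suppose that there are $K\ge2$ violators. They are distinguished by at most $m_o=\lceil20\ln K\rceil$ coordinates. By Sauer's lemma [23], they take all $2^m$ patterns on some $m\ge1$ of these coordinates, where $K\le(em_o/m)^m$. This forces $m=\Omega(\ln K)$.

A 3-CNF formula in these $m$ variables is satisfiable exactly when a violator satisfies it. Equivalently, some $z\in\mathcal F$ has $c'z<c_o$ and has $x_i=0$ for every conjunction $i$ that negates a clause. By Cramer's rule, we may replace $(c,c_o)$ by integers of polynomial length without changing the set of violating 0–1 points. After adding a large penalty for the forbidden $x_i$, satisfiability is decided by minimizing one integer objective of polynomial length over $\mathcal F$.

By Rothvoß [22, Theorem 6], for every $\varepsilon>0$ there is a rational linear program, of encoding length polynomial in $n+p$, $s$ and $\log(1/\varepsilon)$, that approximates the optimum over $\mathcal F$ of every objective $\tilde c$ within $\varepsilon\|\tilde c\|_2$. Choose $\varepsilon$ so that this error is below $1/2$ for all the objectives above. Since linear programs are solvable in polynomial time, we obtain a circuit of polynomial size for satisfiability in $m$ variables. By (ETH), $m=O(\log(n+s))$. This proves the claim.

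*The formulation.* There are at most $2^{\nu K_o}$ nonempty sets of at most $K_o$ codewords. Hence some family $\mathcal J$ of $\nu K_o+1$ coordinate sets, each of size at most $\lceil20\ln K_o\rceil$, contains a distinguishing set for each of them. For $J\in\mathcal J$ and $b\in\{0,1\}^J$, let $Q_{J,b}$ be the face of $\operatorname{conv}(\mathcal F)$ on which the coordinates of the positive literals in $J$ equal $b$.

The condition $x\notin\mathcal C$ has a Boolean formula $\phi$ of polynomial size, with negations only at the leaves. It says that some conjunction is inconsistent with the positive literals, or that a parity check of $\mathcal G$ fails. Each parity has a formula of size $O(\nu^2)$.

We apply the operator of Fiorini, Huynh and Weltge [12], which builds on an idea of Hrubeš [14]. For a face $Q$, form $\phi(Q)$ by replacing each literal with the corresponding face of $Q$, each conjunction with an intersection, and each disjunction with the convex hull of a union. Induction on $\phi$ gives three properties:

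- $\phi(Q)$ contains the vertices of $Q$ with $x\notin\mathcal C$.
- If $\phi(Q)$ is nonempty, it has a formulation of size $O(|\phi|(s+1))$.
- For each $\bar x\in\mathcal C$, it lies in the convex hull of the vertices of $Q$ with $x\ne\bar x$.

For the last property, the induction is over the subformulas that are false at $\bar x$. Now put

$$\mathcal R=\bigcap_{J\in\mathcal J}\operatorname{conv}\bigcup_{b\in\{0,1\}^J}\phi(Q_{J,b}).$$

This polytope contains $\mathcal F^o$ and has a formulation of polynomial size.

Take an inequality valid for $\mathcal F^o$, and choose $J\in\mathcal J$ that distinguishes its violators. In each $Q_{J,b}$, all violating vertices have the same $x$-part, which lies in $\mathcal C$. By the third property, $\phi(Q_{J,b})$ satisfies the inequality, and so does $\mathcal R$. Therefore $\mathcal R=\operatorname{conv}(\mathcal F^o)$. □

## 6. Conclusion

For every compact uncertainty set, the overhead of tight linear and semidefinite formulations is within a factor $O(n^4)$ of the number of affine functions needed to write the worst-case cost as a minimum. For the sets in Theorem 4, the disjunctive formulation attains the overhead exactly. For linear formulations with an additive gap, the overhead is governed in the same way by approximate decompositions, up to a small change in the gap. A substantially smaller growth factor is therefore possible only for restricted classes of nominal problems.

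We do not know the exact overhead when $\pi(\mathcal U)<M(\mathcal U)$. It also remains open to characterize the uncertainty sets that preserve polynomial size. Under (ETH), Theorem 7 shows that they form a strictly larger class than the one in Theorem 6.
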